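# Sparse points of polytopes with application to the complexity of probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Our subject is the following decision problem of stochastic programming:

Minimize $\mathbf c'\mathbf x$ subject to the constraints

$$h(\mathbf x)=P\{T\mathbf x\le\boldsymbol\beta\}\ge p,\qquad \mathbf x\in D. \tag{1.1}$$

Here $T$ is a matrix with $m\ge2$ rows, $D\subset R^n$ is a bounded polyhedron given by rational inequalities, and $p$ is a fixed number, $\frac12<p<1$.

If only $\boldsymbol\beta$ is random and its density is logarithmic concave, then $\log h$ is concave. Prékopa [18] proved this with the numerical solution of (1.1) in view. The next case is that of a random matrix $T$. For the normal distribution the feasible set is convex if there is one row [12], if the covariance matrices satisfy a proportionality condition [19], or, under further assumptions, if $p$ exceeds a threshold depending on the data [1], [10]. In other cases one usually solves a convex inner approximation [16]. Lack of convexity does not by itself exclude a good numerical method, and we want to know how good a method can be.

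Let the entries of $T$ and $\boldsymbol\beta$ have a joint normal distribution. We write the $j$th component of $\boldsymbol\beta-T\mathbf x$ as $u_j(\mathbf x)-\mathbf v_j(\mathbf x)'\boldsymbol\xi$, where $\boldsymbol\xi$ is a standard normal vector and $u_j,\mathbf v_j$ are given affine functions with rational coefficients. Multiplying all standard deviations by $r\ge1$, we obtain

$$h_r(\mathbf x)=P\{r\,\mathbf v_j(\mathbf x)'\boldsymbol\xi\le u_j(\mathbf x),\ j=1,\dots,m\}. \tag{1.2}$$

We say that a method has *ratio* $r$ if, whenever (1.1) is feasible with $h_r$ in place of $h$, it returns a feasible point of the original problem whose cost is at most the optimum of the modified one. Conservativeness is measured in a similar way in [7]. Boole's inequality, with the risk $(1-p)/m$ allotted to every row, gives a convex problem and a ratio of order $\sqrt{\log m}$.

Our main results are Theorems 2–4 in Section 3. The lower bounds depend on $\mathrm P\ne\mathrm{NP}$ or on the exponential time hypothesis (ETH).¹⁾ Apart from a factor polynomial in the length of the data, they give the following running times.

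* For independent rows and fixed $r>1$, $\varepsilon>0$, ratio $r$ is attainable in time $\exp(m^{1/r^2+\varepsilon})$. Under ETH it is not attainable in time $\exp(m^{1/r^2-\varepsilon})$.
* For arbitrary covariances, fixed $\gamma>0$ and large $m$, ratio $\gamma\sqrt{\log m}$ is attainable in polynomial time. Under ETH no ratio $o(\sqrt{\log m})$ is.

In Section 4 we consider one random inequality with $M$ equally likely realizations. Maximizing its probability means violating as few as possible of $M$ linear inequalities. We prove that approximating this minimum within a factor $M^{1-\varepsilon}$ or $n^{1-\varepsilon}$ is NP-hard. The exponent is the best possible, since the factors $M$ and $n+1$ are attainable [2]. The earlier lower bounds known to us are of order $n^{o(1)}$; see [3], [2] and, for a related monotone problem, [8]. For the hardness of exact optimization with discrete data see [14].

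All our lower bounds come from one construction of polytopes, given in Section 2. It uses the following result.²⁾

**Theorem of Guruswami—Umans—Vadhan.** *Let $\nu,l$ be positive integers, $g\ge2$ a power of 2, and $q$ the least power of 2 with $q\ge8\nu gl$. In time polynomial in $q$ one can construct $\mathbb F_2$-linear maps $\Gamma_1,\dots,\Gamma_q:\mathbb F_2^\nu\to\mathbb F_q^l$ such that*

$$\frac1q\sum_{y=1}^q|\Gamma_y(S)|\ge\frac78|S|\qquad\text{whenever }|S|\le g^l. \tag{1.3}$$

For the upper bounds we need two further results, from [22] and from [6] (see [13] for rational coefficients). We denote the Euclidean unit ball of $R^s$ by $U$.

**Theorem of Talagrand.** *Let $\mathbf z_1,\dots,\mathbf z_m\in R^s$ and $b=E\max_j|\mathbf z_j'\boldsymbol\xi|$. There are vectors $\mathbf t_1,\mathbf t_2,\dots$ with $|\mathbf t_i|\le C_0b/\sqrt{\log(i+1)}$ such that every $\mathbf z_j$ lies in the closed convex hull of $\mathbf 0,\mathbf t_1,\mathbf t_2,\dots$. Here $C_0$ is an absolute constant.*

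**Theorem of Ben-Tal—Nemirovski.** *For fixed $\lambda>1$ one can construct, in time polynomial in $s$, a rational system of linear inequalities whose solution set projects onto a polytope $Q_\lambda$ with $U\subset Q_\lambda\subset\lambda U$.*

Several of our devices come from earlier work. Consistent marginal distributions occur in [20], hashing of a small set of candidates in [15], and recovery of lists along a tree in [17]. Dispersers are used to obtain large gaps in [23], and a system is composed with itself in [3]. Short lists take the place of probabilistically checkable proofs in [5], and in the hardness result for the closest vector problem announced by OpenAI in 2026. The search in Theorem 4 combines the perceptron argument with branching of the kind used in [4].

---

¹⁾ ETH states that for some $\delta>0$ the satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$; see [11]. All methods considered here are deterministic.

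²⁾ This is Theorem 3.3 of [9], where the sum in (1.3) is shown to be at least $(q-(\nu-1)(g-1)l)|S|$. The map $\Gamma_y$ sends a polynomial $f$ of degree less than $\nu$ to the values at $y\in\mathbb F_q$ of $f,f^g,\dots,f^{g^{l-1}}$, reduced modulo an irreducible polynomial of degree $\nu$. It is $\mathbb F_2$-linear because $g$ is a power of 2. The irreducible polynomial can be found by [21].

---

**2. Polytopes without sparse points.** By a formula we mean a conjunction of clauses of three literals in the variables $w_1,\dots,w_N$. We may suppose that $N=2^d$ and that there are at most $8N^3$ clauses.

**Theorem 1.** *Let $0<\varepsilon<a<1$ be fixed rational numbers. From a formula with $N$ sufficiently large one can construct in polynomial time an integer $m$ with $m^{a-\varepsilon}\le N\le m$, a bounded polyhedron $D=\{\mathbf x\mid\mathbf x\ge\mathbf 0,\ W\mathbf x=\mathbf b\}$, and linear functions $Y_1,\dots,Y_m$ with $0\le Y_j\le m$ on $D$, having the following properties.*

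(i) *If the formula is satisfiable, then at some point of $D$ at most $m^a$ of the $Y_j$ are different from zero.*

(ii) *If it is not satisfiable, then at every point of $D$ at least $m^{1-\varepsilon}$ of the $Y_j$ are greater than or equal to $m^{-8}$.*

We first prove a lemma. The sets obtained from $\{1,\dots,N\}$ by repeated halving, the whole set included, will be called *segments*. The halves of a segment $I$ are $I'$ and $I''$, and $w_I$ is the restriction of a string $w$ to $I$.

An *additive map* $B$ is given by elements $B_1,\dots,B_N$ of a finite Abelian group. Its value at $s\in\{0,1\}^I$ is $B(s)=\sum_{i\in I}s_iB_i$. A *test* on $I$ is a function $f(s)=\varphi(B(s))$, where $B$ is additive and $\varphi$ is any map of the group into $\{1,\dots,m\}$.

Suppose that a non-empty list of tests is given on every segment, and let $0<\theta\le1$. We say that $s\in\{0,1\}^I$ *fits* a set $H\subset\{1,\dots,m\}$ if the proportion of the tests on $I$ with $f(s)\notin H$ is less than $\theta$.

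**Lemma.** *Suppose that on every segment at most $L$ strings fit any given set $H$ with $|H|\le K$, where $L\ge2$. Put*

$$\tau=(\theta/5)^{d+1}/(10N^3).$$

*One can construct a bounded polyhedron $D=\{\mathbf x\mid\mathbf x\ge\mathbf 0,\ W\mathbf x=\mathbf b\}$ and linear functions $Y_1,\dots,Y_m$, non-negative on $D$ and adding up there to the number of tests, such that the following hold.*

(i) *If $w$ satisfies the formula, there is a point of $D$ at which $Y_j=0$ unless $j$ is one of the values $f(w_I)$.*

(ii) *If the formula is not satisfiable, then at every point of $D$ more than $K$ of the $Y_j$ are at least $\tau/m$.*

*The time needed is polynomial in $N,m,L$, the number of tests and the orders of their groups.*

Proof. Let $\mathcal B$ consist of the additive maps occurring in the tests and of one map for each clause, namely the map into $\mathbb Z_2^3$ which reads the variables of that clause. Choose a prime $q_0$ between $N^2L^4$ and $2N^2L^4$. Let $\mathcal A$ consist of the $q_0$ maps

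$$A(s)=\sum_{i\in I}s_iz^{i}\pmod{q_0}\qquad(z=0,\dots,q_0-1). \tag{2.1}$$

Every pair $F=(A,B)$ with $A\in\mathcal A$, $B\in\mathcal B$ is an additive map into a product group $G$. For each $F$ we introduce as unknowns a probability distribution $x_i^F$ on $\{0,1\}$ for every $i$, and a probability distribution $x_I^F$ on $G\times G$ for every segment with $|I|>1$.

Let $y^F_{\{i\}}$ be the image of $x_i^F$ under $b\mapsto bF_i$. For $|I|>1$ let $y_I^F$ be the image of $x_I^F$ under addition. These are distributions on $G$ depending linearly on the unknowns. We define $D$ by the following equations.

1. The two marginals of $x_I^F$ are $y_{I'}^F$ and $y_{I''}^F$.
2. The first marginal of $y_I^{(A,B)}$ does not depend on $B$, and the second does not depend on $A$. We denote them by $y_I^A$ and $y_I^B$.
3. If $B$ belongs to a clause, then $y^B_{\{1,\dots,N\}}$ vanishes at the triple which falsifies that clause.

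We put

$$Y_j=\sum y_I^B\big(\varphi^{-1}(j)\big), \tag{2.2}$$

where the sum is over all segments $I$ and all tests $\varphi\circ B$ on $I$. Assertion (i) follows by taking the point masses determined by $w$.

Now consider any point of $D$. For every $F$ there is a distribution $\mu^F$ of a random string $w\in\{0,1\}^N$ under which $F(w_I)$ has distribution $y_I^F$ for every $I$. It is built upwards from the one-element segments. If the distributions of $w_{I'}$ and $w_{I''}$ are already defined, draw $(\alpha',\alpha'')$ according to $x_I^F$. Then draw the two halves conditionally on $F(w_{I'})=\alpha'$ and $F(w_{I''})=\alpha''$. By the first group of equations, neither half changes its distribution.

Let $H=\{j\mid Y_j\ge\tau/m\}$ and suppose that $|H|\le K$. We have to show that the formula is satisfiable. By (2.2), every test satisfies

$$y_I^B\{\alpha\mid\varphi(\alpha)\notin H\}\le\sum_{j\notin H}Y_j\le\tau. \tag{2.3}$$

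We define sets $S_I\subset C_I\subset\{0,1\}^I$ recursively. Let $C_I=\{0,1\}$ if $|I|=1$, and $C_I=S_{I'}\times S_{I''}$ otherwise. Let $S_I$ consist of those elements of $C_I$ which fit $H$. Then $|C_I|\le L^2$.

There are fewer than $NL^4$ pairs of different strings lying in a common $C_I$. Each pair has equal values under at most $N$ of the maps (2.1). Hence *some $A\in\mathcal A$ is one-to-one on every $C_I$*. Fix this $A$ and put

$$\pi_I(V)=y_I^A(A(V))\qquad(V\subset C_I).$$

This is a measure on $C_I$, and for every $B\in\mathcal B$ we have

$$\mu^{(A,B)}\{w_I\in V\}\le\pi_I(V)\le\mu^{(A,B)}\{w_I\in V\}+\mu^{(A,B)}\{w_I\notin C_I\}. \tag{2.4}$$

The middle term does not depend on $B$. This lets us combine the information given by different tests and clauses.

Let $\eta_k$ be the largest of the probabilities $\mu^{(A,B)}\{w_I\notin S_I\}$ with $|I|=2^k$ and $B\in\mathcal B$. Put $\eta_{-1}=0$. If $|I|=2^k$, the last term of (2.4) is at most $2\eta_{k-1}$. Applying (2.3) and (2.4) with the map belonging to a test $f$ on $I$, we get

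$$\pi_I\{s\in C_I\mid f(s)\notin H\}\le\tau+2\eta_{k-1}.$$

Every string of $C_I\setminus S_I$ is counted here by at least the proportion $\theta$ of the tests. Averaging gives $\pi_I(C_I\setminus S_I)\le(\tau+2\eta_{k-1})/\theta$. The first inequality of (2.4) now yields

$$\eta_k\le2\eta_{k-1}+\frac{\tau+2\eta_{k-1}}\theta\le\frac{4\eta_{k-1}+\tau}\theta .$$

By induction $\eta_k\le(5/\theta)^{k+1}\tau$, so that $\eta_d\le1/(10N^3)$.

Finally let $I=\{1,\dots,N\}$. By (2.4), $\pi_I(C_I)\ge1-\eta_d$. If $B$ belongs to a clause, then this clause holds with $\mu^{(A,B)}$-probability 1. Again by (2.4), the strings of $C_I$ which falsify it have $\pi_I$-measure at most $\eta_d$. Since $(8N^3+1)\eta_d<1$, some string falsifies no clause. This proves the Lemma.

Proof of Theorem 1. Choose an integer $l>3/\varepsilon$. Put $\eta=1/(al-3)$ and let $g$ be the least power of 2 with $g\ge N^\eta$.

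For each segment $I$ take the maps of (1.3) with $\nu=|I|$. Their number $q_I$ is less than $16|I|gl$. Their ranges can all be embedded in $\mathbb F_2^{\nu'}$ with $\nu'=O(\log N)$. Take also the maps of (1.3) with $\nu=\nu'$, whose number is $q'=O(g\log N)$. Put $m=q'^{\,l}$ and identify their range with $\{1,\dots,m\}$.

The tests on $I$ are the $q_Iq'$ compositions of a map of the first kind with a map of the second kind. We take $\theta=\frac12$.

Suppose that $g^l$ strings fit $H$. By two applications of (1.3), the average size of their image under a test is at least $\frac{49}{64}g^l$. By the definition of fitting, this average is at most $|H|+\frac12g^l$. Hence $|H|>g^l/4$. The Lemma therefore applies with $K=g^l/4$ and $L=g^l$. All groups have order polynomial in $N$, because $l$ is fixed.

We have $m=N^{\eta l+o(1)}$, whence

$$N=m^{a-3/l+o(1)},\qquad K=m^{1-o(1)}.$$

The total number of tests is at most

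$$16(d+1)Ngl\,q'=N^{1+2\eta+o(1)}=m^{a-1/l+o(1)}.$$

For large $N$ we also have $\tau=10^{-d-2}N^{-3}\ge N^{-7}\ge m^{-7}$. All assertions of Theorem 1 follow.

**3. The main theorems.** We denote by $\ell$ the binary length of the data of (1.1), by $\Phi$ the standard normal distribution function, and we put $\Psi=1-\Phi$.

**Theorem 2.** *Consider those problems* (1.1) *in which $\mathbf c=\mathbf 0$, each row of $T$ has one random entry, and these entries and the components of $\boldsymbol\beta$ are independent and normal. Let $r\ge1$ and $0<\varepsilon<1/r^2$ be fixed.*

*If $\mathrm P\ne\mathrm{NP}$, then*

a) *no polynomial time method has ratio $r$;*

b) *no polynomial time method always finds $\mathbf x\in D$ with $1-h(\mathbf x)\le m^{1-\varepsilon}\min_D(1-h)$.*

*If ETH holds, then*

c) *no method of ratio $r$ runs in time $\exp(m^{1/r^2-\varepsilon})\,\ell^{O(1)}$;*

d) *no polynomial time method has a ratio which is $o(\sqrt{\log m})$.*

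Remark 1. In these problems $h(\mathbf x)$ is a product of $m$ values of $\Phi$. Its evaluation presents no difficulty.

Remark 2. The number $m$ counts the random rows only. The polyhedra $D$ used in the proof are described by $m^{O(1)}$ inequalities.

Remark 3. The zero entries of $T$ in the proof may be replaced by independent centered normal variables of sufficiently small variance $m^{-O(1)}$. This multiplies the numbers (3.1) by $1-O(m^{-2})$, which does not affect the argument. The theorem thus also holds when $(T,\boldsymbol\beta)$ has a non-degenerate normal density.

Proof of Theorem 2. Take $D$ and $Y_1,\dots,Y_m$ from Section 2, and adjoin the $Y_j$ to the variables. Let the $j$th random inequality be $T_jY_j\le\beta_j$. Here $T_j$ has mean $-t$ and standard deviation 1, while $\beta_j$ has mean $m^{-9}$ and standard deviation $m^{-10}$. The rational number $t\in(0,m]$ will be chosen later. Then $h_r=\prod_j\Phi(s_j/r)$, where

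$$s_j=\frac{tY_j+m^{-9}}{(Y_j^2+m^{-20})^{1/2}}. \tag{3.1}$$

We always have $s_j\ge t$. Moreover $s_j=m$ if $Y_j=0$, and $s_j\le t+1/m$ if $Y_j\ge m^{-8}$. Let $\nu_0(\mathbf x)$ be the number of non-zero $Y_j$, and $\nu_1(\mathbf x)$ the number of those which are at least $m^{-8}$. It follows that

$$1-h_r(\mathbf x)\le\nu_0(\mathbf x)\Psi(t/r)+m\Psi(m/r), \tag{3.2}$$

$$h(\mathbf x)\le\big(1-\Psi(t+1/m)\big)^{\nu_1(\mathbf x)}. \tag{3.3}$$

In each case below there is an integer $K$ such that $\nu_1\ge K$ on $D$ for unsatisfiable formulas. We shall show that, for a satisfiable formula, the supposed method returns a point of $D$ with $\nu_1<K$. Running the method for its allotted time and inspecting the output then decides satisfiability. We use the relation $\Psi(t)=\exp(-(1+o(1))t^2/2)$ as $t\to\infty$.

To prove a) and c), choose a rational $\varepsilon_1$ with $0<\varepsilon_1<\varepsilon/5$, and a rational $a$ between $(1-4\varepsilon_1)/r^2$ and $(1-3\varepsilon_1)/r^2$. Apply Theorem 1 with $\varepsilon_1$ and $a$. Put $K=\lceil m^{1-\varepsilon_1}\rceil$ and choose $t$ so that

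$$t^2=(2+o(1))(1-2\varepsilon_1)\log m.$$

At a point with $\nu_0\le m^a$ the right hand side of (3.2) tends to 0. For a satisfiable formula and large $N$, a method of ratio $r$ must therefore return a point with $h\ge p$. On the other hand $K\Psi(t+1/m)=m^{\varepsilon_1+o(1)}$ tends to infinity. By (3.3) the returned point has $\nu_1<K$. This proves a). Since $N\ge m^{a-\varepsilon_1}\ge m^{1/r^2-5\varepsilon_1}$, the running time in c) is $2^{o(N)}$, and c) follows.

To prove b), apply Theorem 1 with rational numbers $0<\varepsilon_1<a<\varepsilon/3$. Put $K=\lceil m^{1-\varepsilon_1}\rceil$ and $t=\lceil\sqrt{2\log m}\,\rceil$. For large $m$ we have $K\Psi(t)\le1$ and $\Psi(t+1/m)\ge\frac12\Psi(t)$. By (3.3), every point with $\nu_1\ge K$ satisfies

$$1-h\ge\tfrac14K\Psi(t).$$

For a satisfiable formula, (3.2) with $r=1$ gives $\min_D(1-h)\le2m^a\Psi(t)$. As $2m^{1-\varepsilon+a}<K/4$ for large $m$, the returned point has $\nu_1<K$.

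To prove d), we apply the Lemma with other tests. Fix a power of two $\kappa$ and call the $\kappa$ segments of length $N/\kappa$ blocks. Put $m=2^{N/\kappa}$ and identify the strings of length $N/\kappa$ with $1,\dots,m$. On a segment which is a union of blocks, the tests are the restrictions to these blocks. On a shorter segment we use the single test identically equal to 1. Put

$$\theta=1/\kappa,\qquad K=\lfloor m^{1/\kappa}\rfloor,\qquad L=m.$$

A string on a union of blocks fits $H$ only if all its blocks lie in $H$. For $|H|\le K$ there are at most $K^\kappa\le m$ such strings. A shorter segment carries at most $m$ strings altogether. Thus the Lemma applies, and $\tau/m\ge m^{-8}$ for large $N$. A satisfiable formula gives a point with $\nu_0\le\kappa+1$.

Take $t=\lfloor\sqrt{\log K}\rfloor$. Then $K\Psi(t+1/m)\to\infty$. If $r=o(\sqrt{\log m})$, then $t/r\to\infty$, so the right hand side of (3.2) tends to 0 at that point. As before, the method decides satisfiability for all large $N$.

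The length of the data and the time needed to construct them are bounded by a polynomial in $N$ and $m$ whose degree does not depend on $\kappa$. A polynomial time method would therefore decide satisfiability in time $2^{CN/\kappa}N^{O(1)}$, with $C$ independent of $\kappa$. For large $\kappa$ this contradicts ETH, and Theorem 2 is proved.

The next theorem shows that the exponent $1/r^2$ is exact.

**Theorem 3.** *Let $r>1$ and $\varepsilon>0$ be fixed. If the rows of $(T,\boldsymbol\beta)$ are independent normal vectors, there is a method of ratio $r$ running in time $\exp(m^{1/r^2+\varepsilon})\,\ell^{O(1)}$.*

Proof. Choose a rational $\lambda>1$ with $\lambda^3\le r$ and $\lambda^2/r^2<1/r^2+\varepsilon$. Put $\sigma=\Phi^{-1}(p)>0$. On $[\sigma,\infty)$ the function $\log\Phi(\lambda s)/\log\Phi(s)$ is continuous, is less than 1 and tends to 0. Hence it is bounded by some $\kappa<1$. Let $3\delta=p^\kappa-p$, and choose a rational $s_0>0$ with $m\Psi(s_0)\le\delta$ and $s_0^2=2\log m+O(1)$.

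We run through all sets $J\subset\{1,\dots,m\}$ with

$$|J|\le1/\Psi(\lambda s_0/r)=m^{\lambda^2/r^2+o(1)} \tag{3.4}$$

and all choices of numbers $\sigma_j$ $(j\in J)$ among the integer powers of $\lambda$ in $[\sigma,s_0]$. For $j\notin J$ we put $\sigma_j=s_0$. We compute $\prod_j\Phi(\sigma_j)$ with error at most $\delta$, and retain the choice if the result is at least $p+\delta$. For each retained choice we solve the linear programming problem

$$\min\mathbf c'\mathbf x,\qquad\mathbf x\in D,\quad u_j(\mathbf x)\ge0,\quad\lambda\sigma_j\mathbf v_j(\mathbf x)\in u_j(\mathbf x)Q_\lambda\quad(j=1,\dots,m). \tag{3.5}$$

The method returns the cheapest solution found. Its running time is as asserted. Every solution of (3.5) satisfies $\sigma_j|\mathbf v_j|\le u_j$, and hence $h\ge\prod_j\Phi(\sigma_j)\ge p$.

Let $\mathbf x^*\in D$ and $h_r(\mathbf x^*)\ge p$. Put $s_j=u_j(\mathbf x^*)/|\mathbf v_j(\mathbf x^*)|$, with $s_j=\infty$ if the denominator vanishes. From $\prod_j\Phi(s_j/r)\ge p$ we get $s_j\ge r\sigma$ and $\sum_j\Psi(s_j/r)\le\log(1/p)<1$. Thus $J=\{j\mid s_j<\lambda s_0\}$ satisfies (3.4).

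For $j\in J$ let $\sigma_j$ be the power of $\lambda$ in $(s_j/\lambda^2,\,s_j/\lambda]$. Then $\sigma\le\lambda s_j/r\le\sigma_j\le s_0$, so that

$$\prod_{j=1}^m\Phi(\sigma_j)\ge p^\kappa-\delta=p+2\delta.$$

This choice is retained. Since $\lambda\sigma_j\le s_j$ for every $j$, the point $\mathbf x^*$ is feasible in (3.5), and the theorem follows.

If the rows are dependent, many of them may have a large risk at the same time, and we cannot run through the possible sets $J$. We search instead for a few vectors which describe their dependence.

**Theorem 4.** *There is a constant $C$, depending only on $p$, with the following property. For arbitrary jointly normal $(T,\boldsymbol\beta)$ and every rational $r\ge\sqrt C$, given with the data, there is a method of ratio $r$ running in time $m^{O(k)}\ell^{O(1)}$, where $k=\lceil m^{C/r^2}\rceil$. In particular, for fixed $\gamma>0$ and large $m$, ratio $\gamma\sqrt{\log m}$ is attainable in polynomial time.*

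Proof. The constants $C_1,C_2,C_3$ below depend only on $p$. Let $\mathbf x^*\in D$ and $h_r(\mathbf x^*)\ge p$. Since $p>\frac12$, we have $u_j(\mathbf x^*)\ge0$ and we can write

$$\mathbf v_j(\mathbf x^*)=u_j(\mathbf x^*)\,\mathbf z_j^*,\qquad|\mathbf z_j^*|\le\frac1{r\Phi^{-1}(p)},$$

taking $\mathbf z_j^*=\mathbf 0$ if $u_j(\mathbf x^*)=0$.

The random variable $\max(0,\max_j\boldsymbol\xi'\mathbf z_j^*)$ has median at most $1/r$. By the Gaussian Poincaré inequality its standard deviation is at most $\max_j|\mathbf z_j^*|$. Hence its mean is $O(1/r)$, and by symmetry so is $E\max_j|\boldsymbol\xi'\mathbf z_j^*|$. The Theorem of Talagrand gives vectors $\mathbf t_i^*$ with

$$|\mathbf t_i^*|\le\frac{C_1}{r\sqrt{\log(i+1)}}.$$

Let $\alpha_i$ be a rational number between this bound and its double, and put $\delta=\alpha_k$. Then

$$\mathbf z_j^*\in\operatorname{conv}\{\mathbf 0,\mathbf t_1^*,\dots,\mathbf t_k^*\}+\delta U\qquad(j=1,\dots,m). \tag{3.6}$$

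Call a system $(\mathbf t_1,\dots,\mathbf t_k)$ *admissible* if $|\mathbf t_i|\le2\alpha_i$ for all $i$. With it we associate the polytope $Z=\operatorname{conv}\{\mathbf 0,\mathbf t_1,\dots,\mathbf t_k\}+3\delta Q_2$ and the linear programming problem

$$\min\mathbf c'\mathbf x,\qquad\mathbf x\in D,\quad u_j(\mathbf x)\ge0,\quad\mathbf v_j(\mathbf x)\in u_j(\mathbf x)Z\quad(j=1,\dots,m). \tag{3.7}$$

We first show that its feasible points satisfy $h\ge p$. Write $\mathbf v_j=u_j\mathbf z_j$ with $\mathbf z_j\in Z$. Each $\mathbf z_j$ is within distance $6\delta$ of $\operatorname{conv}\{\mathbf 0,\mathbf t_1,\dots,\mathbf t_k\}$. Boole's inequality and the normal tail bound give

$$E\max\big(0,\max_j\boldsymbol\xi'\mathbf z_j\big)\le E\max_i|\boldsymbol\xi'\mathbf t_i|+6\delta\sqrt{2\log(m+1)}\le\frac{C_2}r+\frac{C_3}{\sqrt C}.$$

In the last step we used $\log(k+1)\ge Cr^{-2}\log m$. For sufficiently large $C$ the right hand side is at most $1-p$, and Markov's inequality yields $h\ge p$.

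Let $\omega$ be the optimum of (3.7), with $\omega=\infty$ if there is no feasible point. By linear programming duality (Farkas' lemma if $\omega=\infty$), applied to the conditions that $(u_j,\mathbf v_j)$ lie in the cone over $Z$, we can compute vectors $\mathbf e_j$ and numbers $\gamma_j\ge\max_{\mathbf z\in Z}\mathbf e_j'\mathbf z$ such that

$$\sum_{j=1}^m\big(\mathbf e_j'\mathbf v_j(\mathbf x)-\gamma_ju_j(\mathbf x)\big)>0\qquad\text{if }\mathbf x\in D,\ \mathbf c'\mathbf x<\omega. \tag{3.8}$$

A *successor* of the system is obtained by choosing $i\le k$ and $j\le m$ with $\mathbf e_j\ne\mathbf 0$, and replacing $\mathbf t_i$ by $\mathbf t_i+\delta\mathbf e_j/|\mathbf e_j|$. The new vector is rounded to a fixed rational grid, so fine that its squared distance from any point of $\alpha_iU$ changes by at most $\delta^2$. Polynomially many digits suffice for this.

The method starts from the zero system and examines all chains of admissible successors of length at most

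$$1+\sum_{i=1}^k\frac{\alpha_i^2}{\delta^2}\le1+4\sum_{i=1}^k\frac{\log(k+1)}{\log(i+1)}=O(k). \tag{3.9}$$

It solves (3.7) for every system met and returns the cheapest solution. As $k\le m$, the number of systems is $(mk)^{O(k)}=m^{O(k)}$.

Suppose that $\omega>\mathbf c'\mathbf x^*$ for one of these systems. Substituting $\mathbf x^*$ in (3.8), we find a $j$ with $\mathbf e_j'\mathbf z_j^*>\gamma_j$. Then $\mathbf e_j\ne\mathbf 0$, and the unit vector $\mathbf e=\mathbf e_j/|\mathbf e_j|$ satisfies

$$\mathbf e'\mathbf z_j^*>\max\big(0,\max_i\mathbf e'\mathbf t_i\big)+3\delta.$$

By (3.6) there is an $i$ with $\mathbf e'(\mathbf t_i^*-\mathbf t_i)>2\delta$. Consequently

$$|\mathbf t_i+\delta\mathbf e-\mathbf t_i^*|^2<|\mathbf t_i-\mathbf t_i^*|^2-3\delta^2.$$

After rounding, the decrease is still at least $2\delta^2$.

Follow such successors from the zero system. None of the distances $|\mathbf t_i-\mathbf t_i^*|$ increases, so every system reached is admissible. The sum of their squares is initially at most $\sum_i\alpha_i^2$. Within the number of steps (3.9) we must therefore reach a system with $\omega\le\mathbf c'\mathbf x^*$. This proves Theorem 4.

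**4. Other probability distributions.** Part b) of Theorem 2 does not depend on normality. Take the inequalities $T_jY_j\le0$, where the $T_j$ are independent and $P\{T_j>0\}=1/m$. They may, for instance, be uniformly distributed. Then

$$h(\mathbf x)=(1-1/m)^{\nu_0(\mathbf x)},\qquad\frac{\nu_0(\mathbf x)}{2m}\le1-h(\mathbf x)\le\frac{\nu_0(\mathbf x)}m. \tag{4.1}$$

By Theorem 1 it is NP-hard to approximate $\min_D(1-h)$ within the factor $m^{1-\varepsilon}$.

The same conclusion holds for a constant matrix and a discrete right hand side. Indeed, let the $\beta_j$ be independent, equal to 0 with probability $1/m$ and to $m$ otherwise. The inequalities $Y_j\le\beta_j$ again lead to (4.1).

Finally we consider a single random inequality with $M$ equally likely realizations and no further constraint.

**Theorem 5.** *Let $0<\varepsilon<\frac12$. Given a list of $M$ linear inequalities with rational coefficients in $n\le M$ real unknowns, repetitions being allowed, it is NP-hard to distinguish the following two cases:*

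(i) *some point violates at most $M^\varepsilon$ of the inequalities;*

(ii) *every point violates at least $M^{1-\varepsilon}$ of them.*

Proof. We may suppose that $\varepsilon$ is rational. Apply Theorem 1 with $a=\varepsilon$ and with $\varepsilon/2$ in place of $\varepsilon$, and put $K=\lceil m^{1-\varepsilon/2}\rceil\le m$. When equations are written as pairs of inequalities, $D$ is described by at most $m^\rho$ inequalities, where $\rho$ depends only on $\varepsilon$. Fix an integer $k$ with

$$(1-\varepsilon/2)k\ge(1-\varepsilon)(k+\rho+1). \tag{4.2}$$

For every word $\sigma$ of length $i<k$ in the letters $1,\dots,m$ introduce a vector of unknowns $\mathbf x_\sigma$. Put $\lambda_\sigma=1$ for the empty word, and $\lambda_{\sigma j}=Y_j(\mathbf x_\sigma)$. For each such word our list contains the inequalities

$$\mathbf x_\sigma\ge\mathbf 0,\qquad W\mathbf x_\sigma\le\lambda_\sigma\mathbf b,\qquad W\mathbf x_\sigma\ge\lambda_\sigma\mathbf b, \tag{4.3}$$

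every one of them repeated $K^{k-i}$ times. For each word of length $k$ it contains the inequality $\lambda_\sigma\le0$ once. For large $m$,

$$m^k\le M\le(km^\rho+1)m^k\le m^{k+\rho+1}.$$

Thus the construction takes polynomial time. Every unknown has its own non-negativity condition, so $n\le M$.

If the formula is satisfiable, let $\mathbf x^0$ be the point given by Theorem 1 and put $\mathbf x_\sigma=\lambda_\sigma\mathbf x^0$. All inequalities (4.3) hold. At most $m^{\varepsilon k}\le M^\varepsilon$ words of length $k$ have $\lambda_\sigma>0$.

Let the formula be unsatisfiable, and give the unknowns any values. We claim that if $\sigma$ has length $i$ and $\lambda_\sigma>0$, then at least $K^{k-i}$ inequalities belonging to $\sigma$ and its continuations are violated. This is clear for $i=k$. For $i<k$ it is also clear if one of the inequalities (4.3) fails. Otherwise $\mathbf x_\sigma/\lambda_\sigma\in D$, so $\lambda_{\sigma j}>0$ for at least $K$ letters $j$, and the claim follows by downward induction.

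For the empty word we obtain at least $K^k$ violated inequalities. By (4.2), $K^k\ge M^{1-\varepsilon}$, and Theorem 5 is proved.

Since $\varepsilon$ is arbitrary and $n\le M$, the assertions of the Introduction about the factors $M^{1-\varepsilon}$ and $n^{1-\varepsilon}$ follow.

**5. Application to stochastic programming.** Suppose that, for normal data, the feasible set of (1.1) is replaced by a subset in which a point can be found in polynomial time whenever one exists. If this subset always contains $\{\mathbf x\in D\mid h_r(\mathbf x)\ge p\}$, we have a method of ratio $r$ for $\mathbf c=\mathbf 0$. By Theorem 2, under ETH, $r$ cannot be $o(\sqrt{\log m})$. In the worst case, therefore, no such approximation, convex or not, improves the order obtained from Boole's inequality. Theorem 4 improves it by any constant factor, at the price of a higher degree of the polynomial.

The examples of Section 3 also show why the theorem of [18] needs a constant matrix. A random coefficient carries no risk when its variable is zero, and nearly its full risk as soon as the variable is slightly positive. In this way $-\log h$ essentially counts the non-zero variables, although the joint density of the data may be logarithmic concave.

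When (1.1) is given by a list of scenarios, one often seeks a small set of them whose omission makes the rest feasible. By Theorem 5, unless $\mathrm P=\mathrm{NP}$, no polynomial time method always omits fewer than $M^{1-\varepsilon}$ scenarios, even when omitting $M^\varepsilon$ would suffice. This concerns arbitrary lists and says nothing about samples from a particular distribution.

We have not determined the best value of the constant $C$ in Theorem 4. In particular, we do not know whether the exponent $1/r^2$ of Theorem 3 can be attained for dependent rows.
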